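# BAYES VOTING FOR CAUSAL DISCOVERY: AN ELEMENTARY APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vo, Li and Gong showed that Bayes voting among independent causal discovery algorithms recovers the true graph except with exponentially small probability. Their proof rests on Hoeffding's inequality. We prove the theorem from scratch, with a sharper bound, by applying the inequality of arithmetic and geometric means twice to one explicit product. No concentration inequality is cited, nothing is differentiated, and no parameter is optimized. We also prove their second theorem, on estimating the algorithms' competencies, without Kruskal's theorem or the general theory of Kantorovich estimators. A short count of Hamming distances replaces all rank arguments and explains why $2m-1$ experts suffice for $m$ states.

## 1 INTRODUCTION

Different causal discovery algorithms often return different graphs for the same data. Vo et al. (2026) treat the algorithms as noisy experts and aggregate their outputs by a weighted vote. Their main theorem bounds the probability that the vote misses the true graph. A second theorem shows that the weights can be learned from the votes alone.

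Both proofs pass their essential step to earlier results. The first calls on Hoeffding's inequality, which is usually proved by bounding a moment generating function through a second-derivative estimate and then optimizing a parameter. The second calls on Kruskal's uniqueness theorem for tensors and on a general consistency theorem for transport estimators. The voting problem has enough structure to do without all three.

**Contributions.** We give a self-contained proof of the main theorem (Theorem 1) that consists of two estimates of a single product. The same estimates cover voting with inexact weights (Proposition 1). We then give a self-contained proof of consistency (Theorem 2), whose key counting step is, to our knowledge, new. Results and assumptions are numbered as in Vo et al. (2026). Appendix A credits the ideas we build on, and Appendix B contains the complete proofs.

## 2 PRELIMINARIES

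**Notation.** We write $[m]=\{1,\dots,m\}$ and $\langle p,f\rangle=\sum_x p(x)f(x)$. For positive probability vectors, $\mathrm{KL}(p;q)=\sum_x p(x)\log(p(x)/q(x))$. The inequality $1+x\le e^x$ gives $\mathrm{KL}(p;q)\ge\sum_x(p(x)-q(x))=0$. By *AM–GM* we mean
$$\prod_k z_k^{w_k}\le\sum_k w_kz_k\qquad\Big(z_k>0,\quad w_k\ge0,\quad \sum_k w_k=1\Big).$$

**Voting Model.** There are $m\ge2$ possible states, which may be whole graphs or the configurations of a sub-structure such as an edge. The unknown state $Y\in[m]$ has a prior $\boldsymbol\pi$ with positive entries. Expert $i\in[n]$ casts a vote $X_i\in[m]$. Its *competence matrix* $\mathbf T_i$ has rows $T_{i,j}$, where
$$T_{i,j}(x)=\mathbb P(X_i=x\mid Y=j).$$
All probabilities are conditional on the input data, which we omit from the notation.

**Optimal Transport.** For distributions $\mu,\nu$ on a finite set and a cost $c$, we let $W_c(\mu,\nu)$ be the least expected cost of a coupling of $\mu$ and $\nu$.

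## 3 STRUCTURE RECOVERY FROM NOISY VOTES

The **Bayes voting rule** returns
$$\widehat Y\in\arg\max_{j\in[m]}\Big\{\log\pi_j+\sum_{i=1}^n\log T_{i,j}(X_i)\Big\},\tag{1}$$
with ties broken arbitrarily. This is the rule in Eqs. (3)–(4) of Vo et al. (2026), with the weights and the bias combined. As in that paper, the true state is labelled $1$, probabilities of error are computed given $Y=1$, and the prior is assumed to satisfy $\pi_1\ge\pi_j$ for every $j$.

**Assumption 1 (Independence).** *Given $Y$, the votes $X_1,\dots,X_n$ are independent.*

**Assumption 2 (Boundedness).** *For some finite $\tau$, we have $|\log T_{i,j}(x)|\le\tau$ for all $i,j,x$.*

**Condition 1 (Informativeness).** *Expert $i$ is informative when the rows of $\mathbf T_i$ are pairwise distinct.*

**Theorem 1 (Recovery under Bayes Voting).** *Let $\overline{\mathrm{KL}}_{1,j}=n^{-1}\sum_i\mathrm{KL}(T_{i,1};T_{i,j})$. Under Assumptions 1 and 2,*
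$$\Pr(\widehat Y=1)\ \ge\ 1-\sum_{j\ge2}\Big(1-\frac{\overline{\mathrm{KL}}_{1,j}^{\,2}}{\tau^2}\Big)^{n/2}\ \ge\ 1-\sum_{j\ge2}\exp\Big(-\frac{n\,\overline{\mathrm{KL}}_{1,j}^{\,2}}{2\tau^2}\Big).\tag{2}$$

The last expression is exactly the bound of Vo et al. (2026). Informativeness is not needed for (2). It ensures that $\overline{\mathrm{KL}}_{1,j}>0$, in which case the middle expression is strictly sharper.

Appendix B.1 gives the proof, which can be read as a bet. Each vote supplies evidence $u_i\in(-1,1)$ for the truth against a rival $j$, with average expectation $a=\overline{\mathrm{KL}}_{1,j}/\tau$. A gambler who stakes the fraction $a$ on the rival at every vote ends with wealth $\prod_i(1-au_i)$. The expected wealth is at most $(1-a^2)^n$. Whenever the rival is elected, the wealth is at least $(1-a^2)^{n/2}$. The ratio of these two numbers bounds the probability of that outcome.

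## 4 ESTIMATING THE COMPETENCIES OF EXPERTS

In practice, rule (1) is run with estimates $\widetilde{\mathbf T}_i$ and a positive estimated prior $\widetilde{\boldsymbol\pi}$, which need not favour the truth. Call its output $\widetilde Y$, and set
$$\Delta_j=\frac1n\sum_{i=1}^n\Big[\mathrm{KL}(T_{i,1};\widetilde T_{i,j})-\mathrm{KL}(T_{i,1};\widetilde T_{i,1})\Big],\qquad b_j=\max\Big\{0,\ \log\frac{\widetilde\pi_j}{\widetilde\pi_1}\Big\}.$$

**Proposition 1 (Robustness).** *Let Assumption 1 hold, and let the estimates obey Assumption 2 with constant $\widetilde\tau$. If $n\Delta_j\ge3b_j$ for all $j\ge2$, then*
$$\Pr(\widetilde Y=1)\ \ge\ 1-\sum_{j\ge2}\exp\Big(-\frac{\Delta_j(n\Delta_j-3b_j)}{2\widetilde\tau^2}\Big).\tag{3}$$

See Appendix B.2 for the proof. Vo et al. (2026) work in the regime $\Delta_j\gg n^{-1/2}$ with bounded prior log-odds. There the hypothesis holds for large $n$ and the exponent is $-(1-o(1))\,n\Delta_j^2/(2\widetilde\tau^2)$, which gives their proposition.

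**Estimation by Optimal Transport.** A parameter $\theta=(\boldsymbol\pi,\mathbf T_1,\dots,\mathbf T_n)$ induces the law
$$\mathbb P_\theta(x_1,\dots,x_n)=\sum_{j=1}^m\pi_j\prod_{i=1}^nT_{i,j}(x_i).$$
Let $\theta_*$ be the true parameter, and let $\mathbb P_N$ be the empirical law of $N$ independent voting profiles drawn from $\mathbb P_{\theta_*}$. A *minimum Kantorovich estimate* over a parameter set $\Theta$ is any
$$\widehat\theta_N\in\arg\min_{\theta\in\Theta}W_c(\mathbb P_N,\mathbb P_\theta).\tag{4}$$
Parameters in $\Theta$ may have zero entries or repeated rows. We need only the following consequences of the two regularity assumptions of Vo et al. (2026).

**Assumption 3 (Cost).** *We have $c(x,x)=0$, and $0<c(x,y)<\infty$ for $x\ne y$.*

**Assumption 4 (Correct Specification).** *Some parameter in $\Theta$ induces $\mathbb P_{\theta_*}$.*

For a permutation $\sigma$ of $[m]$, the *relabelling* $\sigma\theta$ has prior entries $\pi_{\sigma(j)}$ and rows $T_{i,\sigma(j)}$.

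**Theorem 2 (Consistency).** *Suppose that at least $2m-1$ experts are informative. Under Assumptions 3 and 4, almost surely there are permutations $\sigma_N$ with $\sigma_N\widehat\theta_N\to\theta_*$. That is, the relabelled estimates satisfy*

*(i) $\widehat{\boldsymbol\pi}_N\to\boldsymbol\pi_*$, and*

*(ii) $\widehat{\mathbf T}_{N,i}\to\mathbf T_{*,i}$ for every $i\in[n]$, informative or not.*

Appendix B.3 proves this under a weaker hypothesis: every two states have different rows for at least $2m-1$ experts, and these experts may depend on the pair.

**Choice of Labels.** Vo et al. (2026) state (i) with no permutation and (ii) with permutations that do not depend on $N$. This presupposes a choice of labels, because (4) cannot distinguish $\theta$ from $\sigma\theta$. For example, if $\Theta$ is unrestricted, swapping two states of unequal true prior at every odd $N$ turns a convergent sequence of minimizers into a divergent one.

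The diagonal dominance that they impose in practice supplies such a choice. Suppose each row of $\mathbf T_{*,1}$ has its unique maximum on the diagonal, and $\Theta$ requires each row of $\mathbf T_1$ to have a maximum there. Row $\sigma_N(j)$ of $\widehat{\mathbf T}_{N,1}$ eventually has its unique maximum in position $j$. Hence $\sigma_N(j)=j$ for large $N$, and no relabelling is needed.

## 5 RESULTS AND DISCUSSION

Table 1 lists what each route requires once the results it cites are also proved.

**Table 1:** Ingredients of the available proofs.

| Result | Route | Ingredients |
|---|---|---|
| Theorem 1 | Hoeffding's inequality (Vo et al.) | Exponential moment, convexity, second-derivative estimate, optimization of a parameter |
| Theorem 1 | Bhattacharyya coefficient | Affinity bound, comparison with total variation, sharp reverse Pinsker inequality, Cauchy–Schwarz |
| Theorem 1 | **Appendix B.1** | **AM–GM, twice** |
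| Identifiability | Kruskal's theorem (Vo et al.) | Permutation lemma, extension to many factors |
| Identifiability | Spectral method | Grouping into three blocks, rank lemma, simultaneous diagonalization |
| Identifiability | Splitting theorem | Ear decomposition of a matroid, induction on the factors |
| Identifiability | **Appendix B.3** | **Two greedy choices of experts, triangle inequality** |

**Key Takeaways.** **(F1)** A vote is decided by the sign of the total evidence, so only the threshold zero matters. At that threshold the right stake is simply the mean $a$, and the resulting bound $(1-a^2)^{n/2}$ is already quadratic in $a$. This is why both the optimization and the second-derivative estimate disappear.

**(F2)** The number $2m-1$ is a decoding threshold. Regard each state as a word whose $i$-th letter is its row in $\mathbf T_i$. Any competing model with the same law must contain a word within Hamming distance $m-1$ of each true word. Words at mutual distance at least $2m-1$ cannot be confused after $m-1$ errors, so the two models can be matched state by state.

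## 6 LIMITATIONS AND CONCLUSION

Both theorems of Vo et al. (2026) have short proofs from first principles. For Theorem 1, our contribution is the shorter derivation: the tail bound it reaches is a special case of one in Hoeffding (1963). For Theorem 2, the counting argument uses only that rows are distinct. It therefore does not give Kruskal's full theorem, which allows fewer experts when the matrices have higher rank. Like the original proofs, ours require conditional independence of the experts.

## REFERENCES

- E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A), 2009.
- F. Bassetti, A. Bodini, and E. Regazzini. On minimum Kantorovich distance estimators. *Statistics & Probability Letters*, 76(12), 2006.
- D. Berend and A. Kontorovich. A finite sample analysis of the naive Bayes classifier. *Journal of Machine Learning Research*, 16, 2015.
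- O. Binette. A note on reverse Pinsker inequalities. arXiv:1805.05135, 2018.
- A. T. Blomenhofer and B. Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562, 2026.
- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1), 1979.
- C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *International Conference on Machine Learning*, 2016.
- S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.
- J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4), 1956.
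- A. Kontorovich and A. Avital. Sharp bounds on aggregate expert error. arXiv:2407.16642, 2024.
- J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2), 1977.
- S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14(4), 1993.
- H. Li and B. Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086, 2014.
- B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
- S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23(2), 1982.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *Advances in Neural Information Processing Systems*, 2016.
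- J. A. Rhodes. A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 432(7), 2010.
- I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11), 2016.
- N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics*, 14(3), 2000.
- B. Tahmasebi, S. A. Motahari, and M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.
- V. Vo, H. Li, and M. Gong. Causal discovery in the wild: A voting-theoretic ensemble approach. 2026.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1), 2024.

# Appendix

## A RELATED WORK

### A.1 ERROR BOUNDS FOR WEIGHTED VOTING

The voting model goes back to Dawid & Skene (1979), and the optimal weights for binary decisions to Nitzan & Paroush (1982). Li & Yu (2014) and Berend & Kontorovich (2015) bound the error of the optimal rule through concentration inequalities. Gao et al. (2016) identify the optimal exponent as a Chernoff information.

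Kontorovich & Avital (2024) bound the error for binary votes by the Bhattacharyya coefficient. That step is short, but its result is not expressed in KL divergences. To reach (2) from it, one can bound the coefficient by $\sqrt{1-\mathrm{TV}^2}$, where TV is total variation, and then use $\mathrm{KL}\le\tau\,\mathrm{TV}$. The latter follows from the sharp reverse Pinsker inequality (Sason & Verdú, 2016; Binette, 2018).

The closest argument to Appendix B.1 is the proof of Theorem 1 in Hoeffding (1963). His chord bound for the exponential and his averaging over unequal means correspond to our two uses of AM–GM. He then optimizes a parameter and uses calculus to obtain a Gaussian-type bound, and we avoid both steps. The wealth product is borrowed from the betting literature (Kelly, 1956; Orabona & Pál, 2016; Waudby-Smith & Ramdas, 2024), where comparing an outcome in $[-1,1]$ with the two extreme outcomes is a familiar device.

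### A.2 IDENTIFIABILITY OF COMPETENCIES

Vo et al. (2026) obtain identifiability from Kruskal (1977), as extended by Sidiropoulos & Bro (2000). Allman et al. (2009) developed this approach for latent class models. Later proofs of Kruskal's theorem include Rhodes (2010), Lovitz & Petrov (2021) and Blomenhofer & Lovitz (2026). The statement of our Lemma A is covered by Theorem 2 of Lovitz and Petrov. With $2m-1$ separated variables, one can also use the spectral method of Leurgans et al. (1993), as Gordon et al. (2023) do.

Deleting terms with product test functions is a standard technique. Its closest use is by Tahmasebi et al. (2018), whose Eq. (4) performs the cancellation in our Step 2. They match the components of the two models by an induction on $m$ with two cases, and then reduce larger alphabets to binary ones under a stronger separation hypothesis. Our Step 1 obtains the matching directly from Hamming distances.

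The passage from identifiability to consistency is the usual compactness argument for minimum distance estimators. On a finite sample space it replaces the appeal to Bassetti et al. (2006).

## B PROOFS

### B.1 PROOF FOR THEOREM 1

**Theorem 1.** *Under Assumptions 1 and 2, with $\pi_1\ge\pi_j$ for all $j$, the Bayes vote satisfies (2).*

*Proof.* Fix $j\ge2$ and put
$$u_i=\frac1\tau\log\frac{T_{i,1}(X_i)}{T_{i,j}(X_i)},\qquad a=\frac1n\sum_{i=1}^n\mathbb Eu_i=\frac{\overline{\mathrm{KL}}_{1,j}}{\tau},\qquad M=\prod_{i=1}^n(1-au_i).$$
All matrix entries lie in $[e^{-\tau},1)$. Hence $|u_i|<1$, $0\le a<1$ and $M>0$.

By independence and AM–GM,
$$\mathbb EM=\prod_{i=1}^n(1-a\,\mathbb Eu_i)\le(1-a^2)^n.\tag{5}$$
The factor $1-au_i$ is the average of $1-a$ and $1+a$ with weights $\frac{1+u_i}2$ and $\frac{1-u_i}2$. By AM–GM again,
$$M\ge\prod_{i=1}^n(1-a)^{\frac{1+u_i}2}(1+a)^{\frac{1-u_i}2}=(1-a^2)^{n/2}\Big(\frac{1-a}{1+a}\Big)^{\frac12\sum_iu_i}.\tag{6}$$
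If $\widehat Y=j$, then (1) gives $\tau\sum_iu_i\le\log(\pi_j/\pi_1)\le0$, so $M\ge(1-a^2)^{n/2}$. Therefore
$$\Pr(\widehat Y=j)\le\frac{\mathbb EM}{(1-a^2)^{n/2}}\le(1-a^2)^{n/2}\le e^{-na^2/2}.$$
Summing over $j\ge2$ gives (2). $\square$

### B.2 PROOF FOR PROPOSITION 1

**Proposition 1.** *Under Assumption 1, if the estimates obey Assumption 2 with constant $\widetilde\tau$ and $n\Delta_j\ge3b_j$ for all $j\ge2$, then (3) holds.*

*Proof.* Fix $j\ge2$ and define $u_i$, $a$ and $M$ as above, using $\widetilde{\mathbf T}_i$ and $\widetilde\tau$. Expectations are still taken under the true law, so $a=\Delta_j/\widetilde\tau\in[0,1)$. Inequalities (5) and (6) hold unchanged.

Put $s=b_j/\widetilde\tau$, so that $0\le s\le na/3\le n$. If $\widetilde Y=j$, then $\sum_iu_i\le s$. Thus
$$\Pr(\widetilde Y=j)\le(1-a^2)^{n/2}\Big(\frac{1+a}{1-a}\Big)^{s/2}=(1-a^2)^{\frac{n-s}2}(1+a)^s\le e^{-(n-s)a^2/2+sa}\le e^{-a(na-3s)/2},$$
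where the last step uses $a^2\le a$. Summing over $j\ge2$ gives (3). $\square$

### B.3 PROOF FOR THEOREM 2

Associate with state $j$ of $\theta$ the *word* $t_j=(T_{1,j},\dots,T_{n,j})$, and define $t'_k$ likewise for a second parameter $\theta'$. The Hamming distance $d_H$ between two words is the number of experts at which their rows differ.

**Lemma A (Identifiability).** *Suppose $\pi_j>0$ for all $j$, and $d_H(t_j,t_l)\ge2m-1$ for all $j\ne l$. Then every $m$-state parameter $\theta'$ with $\mathbb P_{\theta'}=\mathbb P_\theta$ is a relabelling of $\theta$.*

*Proof.* For any functions $f_i:[m]\to\mathbb R$, taking the expectation of $\prod_if_i(X_i)$ in both models gives
$$\sum_{l=1}^m\pi_l\prod_{i=1}^n\langle T_{i,l},f_i\rangle=\sum_{k=1}^m\pi'_k\prod_{i=1}^n\langle T'_{i,k},f_i\rangle.\tag{7}$$
Unless stated otherwise we take $f_i\equiv1$, which contributes a factor $1$ to each term.

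Fix a state $j$. Given a probability vector $r\ne T_{i,j}$, choose $x$ with $r(x)\ne T_{i,j}(x)$. We say that expert $i$ *vetoes* $r$ if we set
$$f_i(y)=\frac{\mathbf 1[y=x]-r(x)}{T_{i,j}(x)-r(x)}.$$
Then $\langle r,f_i\rangle=0$ and $\langle T_{i,j},f_i\rangle=1$. So a veto deletes from (7) every word with $r$ in position $i$, and leaves the term of $t_j$ unchanged.

**Step 1: each $t_j$ is within distance $m-1$ of some $t'_k$.** Suppose this fails for $j$. List the $m$ words $t'_k$, followed by the $m-1$ words $t_l$ with $l\ne j$. The $q$-th word on the list differs from $t_j$ in at least $q$ positions. We can therefore go down the list and delete each word by the veto of an expert not used before. Then (7) reads $\pi_j=0$, a contradiction.

By the triangle inequality, no $t'_k$ is within distance $m-1$ of two different words $t_j$ and $t_l$. We may thus relabel $\theta'$ so that $d_H(t_j,t'_j)\le m-1$ for every $j$.

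**Step 2: the matched states coincide.** Fix a state $j$ and an expert $e$. For each $l\ne j$, at least $(2m-1)-(m-1)=m$ experts $i$ satisfy
$$T'_{i,l}=T_{i,l}\ne T_{i,j}.$$
There are only $m-1$ such $l$, so we can pick one of these experts for each, all distinct and different from $e$. Let each veto the common row, which deletes both $t_l$ and $t'_l$. Since $f_e$ is still arbitrary, (7) becomes
$$\pi_j\,T_{e,j}=\gamma\,\pi'_j\,T'_{e,j},\qquad\text{where }\gamma=\prod_{i\ne e}\langle T'_{i,j},f_i\rangle.$$
Summing the entries gives $\gamma\pi'_j=\pi_j>0$, and so $T'_{e,j}=T_{e,j}$. As $e$ was arbitrary, $t'_j=t_j$. It follows that $\gamma=1$ and $\pi'_j=\pi_j$. $\square$

**Theorem 2.** *With at least $2m-1$ informative experts, and under Assumptions 3 and 4, almost surely $\sigma_N\widehat\theta_N\to\theta_*$ for suitable permutations $\sigma_N$.*

*Proof.* Any two words of $\theta_*$ differ at every informative expert, so Lemma A applies to $\theta_*$.

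Let $\eta>0$ and $C$ be the least and greatest costs between distinct voting profiles. Write $\delta(\mu,\nu)=1-\sum_x\min\{\mu(x),\nu(x)\}=\frac12\|\mu-\nu\|_1$. Every coupling of $\mu$ and $\nu$ moves mass at least $\delta$, and one that leaves $\min\{\mu,\nu\}$ in place moves exactly $\delta$. Hence $\eta\delta\le W_c\le C\delta$. By (4) and Assumption 4,
$$\eta\,\delta(\mathbb P_N,\mathbb P_{\widehat\theta_N})\le W_c(\mathbb P_N,\mathbb P_{\widehat\theta_N})\le W_c(\mathbb P_N,\mathbb P_{\theta_*})\le C\,\delta(\mathbb P_N,\mathbb P_{\theta_*}).$$
By the strong law of large numbers, the right side tends to $0$ almost surely. On that event, $\mathbb P_{\widehat\theta_N}\to\mathbb P_{\theta_*}$.

The estimates lie in a compact product of simplices, on which $\theta\mapsto\mathbb P_\theta$ is continuous. Every limit point of $(\widehat\theta_N)$ therefore induces $\mathbb P_{\theta_*}$, and by Lemma A it is a relabelling of $\theta_*$. By compactness, $\min_\sigma\|\sigma\widehat\theta_N-\theta_*\|\to0$. Take $\sigma_N$ to attain this minimum. $\square$
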